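\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\tuple}[1]{\langle{#1}\rangle}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\TId}{\mathrm{TId}}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A polynomial-size logical twin by a single change of scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a feedforward neural network with rational weights and biases, inputs in $[0,1]$, ReLU hidden neurons and outputs truncated to $[0,1]$. Preto and Finger showed that a logical twin of such a network, that is, an exact representation modulo satisfiability in \L{}ukasiewicz logic, can be computed in polynomial time. Their proof normalizes each neuron and then applies an earlier representation theorem for truncated linear functions. We give a short, self-contained proof that needs neither step. The inputs and the constant $1$ are divided by one power of two, the network is transcribed with its weights unchanged, and the outputs are multiplied back. For $n$ inputs, $\nu$ outputs and coefficients with $\ell$ binary digits in total, the twin has $O((n+\nu)\ell)$ occurrences of variables and connectives.
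\end{abstract}

\maketitle

\section{Introduction}

A \emph{logical twin} of a neural network, in the terminology of Preto and Finger \cite{PF2026}, is a collection of formulas whose evaluation reproduces what the network computes. With a twin at hand, questions such as reachability and robustness become questions of logic \cite{PF2023}, and the cost of answering them depends on how large the twin is.

The networks considered here are the \emph{ReLU--TId neural networks}. They have rational coefficients and inputs in $[0,1]$, and their activation functions are $\max(0,x)$ in the hidden layers and $\max(0,\min(1,x))$ in the output layer. Formulas of \L{}ukasiewicz logic define only piecewise linear functions with integer coefficients \cite{McN1951}, which is not enough for these networks. The system \L-MODSAT \cite{PF2020,PF2022} removes this restriction by evaluating a formula only under the valuations that satisfy a set of side conditions.

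Twins may be obtained by listing the linear regions of a network \cite{PF2025}, or, following Zhang and B\"olcskei \cite{ZB2024,ZB2026}, by splitting each ReLU neuron into neurons with values in $[0,1]$. Both procedures can take exponential time. The main theorem of \cite[Theorems 4.5 and 4.6]{PF2026} is that polynomial time suffices. Its proof, the only one we know of, gives each hidden neuron a scale of its own. This requires computing a second network, proving it equivalent to the first, and representing its neurons by means of a theorem from \cite{PF2022}.

In this work, we prove the same theorem using one scale for the whole network. The values of ReLU neurons are nonnegative. On sufficiently small nonnegative numbers, the \L{}ukasiewicz sum $\oplus$ is ordinary addition, and the truncated difference $\ominus$ is subtraction followed by ReLU. Thus, once the inputs and the constant $1$ are divided by a large number $S$, the defining equation of each neuron can be read directly as a formula. Multiplying by $S$ at the end restores the scale, and the truncation built into the logic supplies the output activation. It is enough to take $S=2^\ell$, where $\ell$ is the number of binary digits in the coefficients. The proof consists of a lemma on multiplication by a rational number, a bound on the values of the neurons, and an induction. It also gives a size bound of $O((n+\nu)\ell)$ symbols for $n$ inputs and $\nu$ outputs.

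The ingredients have precedents. Implicit definitions of division are familiar from the theory of divisible MV-algebras \cite{Ger2001,Cai2007}. Auxiliary variables for repeated doubling and the separation of positive from negative coefficients are used in \cite{PF2020,PF2022}, and one variable per neuron is used in \cite{PF2026}. Shrinking a whole computation into $[0,1]$ is the method of Hanikov\'a and Jankovec \cite{HJ2026}, who reduce satisfiability in unbounded \L{}ukasiewicz logic to the bounded case. It is also the method of Heiman, Kuusisto and Turunen \cite{HKT2026}, who characterize ReLU networks, up to scaling, in Rational Pavelka logic and related systems. Both works map an interval symmetric about $0$ into $[0,1]$, so that addition has to be simulated around $1/2$. Our contribution is the resulting proof when one scales towards $0$ instead, and performs the scaling and its inverse inside the logic.

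Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:normalization}, which is included only for comparison, outlines the construction of \cite{PF2026}. Section~\ref{sec:twin} contains the whole of the new proof, and Section~\ref{sec:final} closes with some remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Feedforward neural networks}
Let $N$ be a ReLU--TId neural network with layers $L_0,\ldots,L_\Lambda$, where $\Lambda\geq1$. Number its neurons $1,\ldots,m$, layer by layer, so that the first $n=|L_0|$ are the inputs and the last $\nu=|L_\Lambda|$ are the outputs. We treat each bias as the weight of an additional input, with index $0$ and value $1$. For $j>n$, let $I_j$ consist of $0$ and the neurons in the layer before that of $j$, and let $w_{ji}\in\mathbb{Q}$, for $i\in I_j$, be the coefficients of neuron $j$.

Given $\mathbf{x}\in[0,1]^n$, define nonnegative numbers $y_0,\ldots,y_m$ by
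\begin{equation}\label{eq:network}
	y_0=1,\qquad y_j=x_j\quad(1\leq j\leq n),\qquad
	y_j=\ReLU\Bigl(\sum_{i\in I_j}w_{ji}y_i\Bigr)\quad(j>n),
\end{equation}
where $\ReLU(x)=\max(0,x)$. The output activation is $\TId(x)=\min(1,\ReLU(x))$, so the outputs of $N$ are
\[
N(\mathbf{x})_k=\min(1,y_{m-\nu+k}),\qquad k\in\{1,\ldots,\nu\}.
\]

The coefficients are given as signed fractions written in binary. Let $\ell_j$ be the total number of digits in the numerators and denominators of the coefficients of neuron $j$, and let $\ell=\ell_{n+1}+\cdots+\ell_m$. Then $\ell\leq\lVert N\rVert$, where $\lVert N\rVert$ is the length of the encoding of $N$. Also $m\leq\ell$, since each input neuron has an outgoing weight and each other neuron has a bias.

\subsection{\L{}ukasiewicz logic}
Formulas are built from propositional variables with $\lnot$ and $\oplus$; see \cite{CDM2000}. A \emph{valuation} $v$ gives each variable a value in $[0,1]$ and extends to formulas by
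\[
v(\lnot\phi)=1-v(\phi),\qquad v(\phi\oplus\psi)=\min(1,v(\phi)+v(\psi)).
\]
It \emph{satisfies} a set of formulas if it gives all of them the value $1$. We use two abbreviations. The formula $\phi\ominus\psi\doteq\lnot(\lnot\phi\oplus\psi)$ has value $\ReLU(v(\phi)-v(\psi))$. The formula $\phi\leftrightarrow\psi\doteq\lnot((\phi\ominus\psi)\oplus(\psi\ominus\phi))$ has value $1-|v(\phi)-v(\psi)|$, so it is satisfied exactly when $v(\phi)=v(\psi)$. An empty $\oplus$-sum stands for a fixed formula $X\ominus X$, whose value is always $0$.

Truncating the terms of a sum does not affect the truncated total:
\begin{equation}\label{eq:truncation}
	\text{if } v(\phi_i)=\min(1,p_i) \text{ with } p_i\geq0,\quad\text{then } v\Bigl(\bigoplus_i\phi_i\Bigr)=\min\Bigl(1,\sum_ip_i\Bigr).
\end{equation}
Indeed, either some $p_i\geq1$ and both sides are $1$, or $v(\phi_i)=p_i$ for all $i$.

\subsection{Semantics modulo satisfiability}
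Fix variables $X_1,\ldots,X_n$. A formula $\phi$ and a set of formulas $\Phi$ form a pair $\tuple{\phi,\Phi}$ that \emph{represents} $f:[0,1]^n\to[0,1]$ \emph{in \L-MODSAT} if, for every $\mathbf{x}\in[0,1]^n$:
\begin{itemize}
	\item Some valuation $v$ with $v(X_1)=x_1,\ldots,v(X_n)=x_n$ satisfies $\Phi$; and
	\item Every such valuation has $v(\phi)=f(\mathbf{x})$.
\end{itemize}
The definition in \cite{PF2026} also asks that $v(\phi)$ be determined by the values of $X_1,\ldots,X_n$, which follows from the second condition. A \emph{logical twin} of $N$ is a sequence of pairs $\tuple{\phi^1,\Phi},\ldots,\tuple{\phi^\nu,\Phi}$ whose $k$-th member represents $\mathbf{x}\mapsto N(\mathbf{x})_k$.

\section{Logical twins by normalization}\label{sec:normalization}

The construction in \cite[Section 4]{PF2026} goes through the hidden layers in order. For each neuron, it computes the maximum $M$ over the unit cube, divides the coefficients of the neuron by $M$ when $M\neq0$, and multiplies its outgoing weights by $M$. Two lemmas and an induction show that the resulting network $N'$ is equivalent to $N$. Each neuron of $N'$ computes a truncated linear function of several variables, for which \cite{PF2022} supplies a representation. These representations are joined through interface variables, and a second induction shows that the result is a twin.

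The coefficients in each layer of $N'$ depend on those computed for the preceding layer. A complexity analysis of this route must therefore also control how their lengths grow with the depth.

\begin{example}\label{ex:chain}
	Take $\Lambda$ layers after the input, each with a single neuron whose linear function is $3x-1$. Then $\ell=5\Lambda$. The maximum in the $i$-th hidden layer satisfies $M_i=3M_{i-1}-1$ with $M_0=1$, so $M_i=(3^i+1)/2$. The normalized bias is $-1/M_i$, and hence the coefficients of $N'$ have $\Omega(\Lambda^2)$ digits in total. The twin constructed below has $O(\Lambda)$ symbols for this network.
\end{example}

\section{A logical twin with a single scale}\label{sec:twin}

We begin with multiplication by a positive rational number $r=a/b$, where $a$ and $b$ are positive integers with at most $d$ binary digits. Given a variable $U$, take fresh variables $Z_0,\ldots,Z_{d-1}$. For an integer $c=\sum_{t<d}c_t2^t$ with $c_t\in\{0,1\}$, write $\sigma_c\doteq\bigoplus_{t:\,c_t=1}Z_t$. The \emph{multiplier} $[r]U$ is the formula $\sigma_a$, and its \emph{side conditions} are
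\begin{equation}\label{eq:side}
	Z_0\leftrightarrow(U\ominus\sigma_{b-1})
	\qquad\text{and}\qquad
	Z_t\leftrightarrow(Z_{t-1}\oplus Z_{t-1})\quad(0<t<d).
\end{equation}
The multiplier and its side conditions have $O(d)$ symbols in all. That $\min(1,ru)$ has a short representation is a one-variable case of \cite{PF2022}, and for $v(U)=1$ the first condition in \eqref{eq:side} amounts to the definition of the constant $1/b$ used there. Here is a direct proof.

\begin{lemma}\label{lem:multiplier}
	For each value $u\in[0,1]$ of $U$, exactly one assignment to $Z_0,\ldots,Z_{d-1}$ satisfies \eqref{eq:side}. Under this assignment, $v([r]U)=\min(1,ru)$.
\end{lemma}
\begin{proof}
	Let $z=v(Z_0)$. By \eqref{eq:truncation}, the conditions with $t>0$ hold exactly when $v(Z_t)=\min(1,2^tz)$ for all $t$, and in that case $v(\sigma_c)=\min(1,cz)$. The remaining condition then says that
	\[
	z=\ReLU\bigl(u-\min(1,(b-1)z)\bigr).
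	\]
	The left side is strictly increasing in $z$ and the right side is nonincreasing, so there is at most one solution. Substitution shows that $z=u/b$ is a solution. Hence $v(\sigma_a)=\min(1,au/b)$.
\end{proof}

The scale is $S=2^\ell$. The only fact we need about it is the following bound.

\begin{lemma}\label{lem:bound}
	For every $\mathbf{x}\in[0,1]^n$ and every $j>n$, we have $\sum_{i\in I_j}|w_{ji}|\,y_i\leq S$.
\end{lemma}
\begin{proof}
	A coefficient $w$ whose numerator has $e$ digits satisfies $1+|w|\leq2^e$. Thus $\sum_i|w_{ji}|\leq\prod_i(1+|w_{ji}|)\leq2^{\ell_j}$, and so
	\[
	y_j\leq\sum_{i\in I_j}|w_{ji}|\,y_i\leq2^{\ell_j}\max_{i<j}y_i.
	\]
	Since $\max_{i\leq n}y_i=1$, induction on $j$ bounds the right side by $2^{\ell_{n+1}+\cdots+\ell_j}\leq S$.
\end{proof}

We can now transcribe \eqref{eq:network}. Take fresh variables $X_0,H_0,\ldots,H_m$, and consider the formulas
\begin{align}
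	H_j&\leftrightarrow[1/S]X_j &&(0\leq j\leq n),\label{eq:input}\\
	H_j&\leftrightarrow\Biggl(\,\bigoplus_{i:\,w_{ji}>0}[w_{ji}]H_i\;\ominus\bigoplus_{i:\,w_{ji}<0}[-w_{ji}]H_i\Biggr) &&(n<j\leq m),\label{eq:neuron}\\
	\phi_N^k&\doteq[S]H_{m-\nu+k} &&(1\leq k\leq\nu),\label{eq:output}
\end{align}
where $\ominus$ is applied to the two complete sums and each occurrence of a multiplier has its own fresh variables. Let $\Phi_N$ consist of the formula $X_0$, the formulas \eqref{eq:input} and \eqref{eq:neuron}, and the side conditions of all multipliers in \eqref{eq:input}--\eqref{eq:output}.

\begin{theorem}\label{thm:correct}
	Let $N$ be a ReLU--TId neural network and let $\mathbf{x}\in[0,1]^n$. Exactly one assignment $v$ to the variables of $\Phi_N$ satisfies $\Phi_N$ and has $v(X_1)=x_1,\ldots,v(X_n)=x_n$. For this assignment, $v(\phi_N^k)=N(\mathbf{x})_k$ for every $k\in\{1,\ldots,\nu\}$. Hence the pairs $\tuple{\phi_N^k,\Phi_N}$ form a logical twin of $N$.
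\end{theorem}
\begin{proof}
	The formula $X_0$ is satisfied exactly when $v(X_0)=1$. For $j=0,\ldots,m$ in turn, impose the side conditions of the multipliers in the formula for $H_j$, and then that formula itself. Finish with the side conditions of \eqref{eq:output}. At each step, the formulas imposed involve only variables that already have values and some new ones, and they hold for exactly one choice of values for the new ones. For side conditions this is Lemma~\ref{lem:multiplier}, and for \eqref{eq:input} and \eqref{eq:neuron} it is immediate. So $v$ exists and is unique.

	We show by induction that $v(H_j)=y_j/S$. For $j\leq n$, this is Lemma~\ref{lem:multiplier} applied to \eqref{eq:input}. For $j>n$, let
	\[
	p=\sum_{i:\,w_{ji}>0}w_{ji}y_i
	\qquad\text{and}\qquad
	q=\sum_{i:\,w_{ji}<0}(-w_{ji})y_i.
	\]
	By the induction hypothesis, Lemma~\ref{lem:multiplier} and \eqref{eq:truncation}, the two sums in \eqref{eq:neuron} have values $\min(1,p/S)$ and $\min(1,q/S)$. By Lemma~\ref{lem:bound}, these are $p/S$ and $q/S$. Therefore,
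	\[
	v(H_j)=\ReLU(p/S-q/S)=\ReLU(p-q)/S=y_j/S.
	\]
	Finally, Lemma~\ref{lem:multiplier} applied to \eqref{eq:output} gives $v(\phi_N^k)=\min(1,y_{m-\nu+k})=N(\mathbf{x})_k$.
\end{proof}

The proof works for any positive integer $S$ that satisfies the inequality of Lemma~\ref{lem:bound}.

\begin{example}
	The network of \cite[Example 2.1]{PF2026} has two inputs, one output and
	\begin{gather*}
		y_3=\ReLU(\tfrac43y_1-y_2),\qquad y_4=\ReLU(y_1-y_2+\tfrac12),\\
		y_5=\ReLU(y_3+y_4+\tfrac12).
	\end{gather*}
	The sums in Lemma~\ref{lem:bound} are at most $7/3$, $5/2$ and $10/3$, so $S=4$ will do. The formulas \eqref{eq:input} are $H_j\leftrightarrow[\frac14]X_j$ for $j=0,1,2$, and the formulas \eqref{eq:neuron}, with the empty sum omitted, are
	\begin{align*}
		H_3&\leftrightarrow\bigl([\tfrac43]H_1\ominus[1]H_2\bigr),\\
		H_4&\leftrightarrow\bigl(([\tfrac12]H_0\oplus[1]H_1)\ominus[1]H_2\bigr),\\
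		H_5&\leftrightarrow\bigl([\tfrac12]H_0\oplus[1]H_3\oplus[1]H_4\bigr).
	\end{align*}
	On input $\tuple{\frac18,\frac12}$, the variables $H_0,\ldots,H_5$ take the values $\frac14,\frac1{32},\frac18,0,\frac1{32},\frac5{32}$. The output formula $[4]H_5$ has value $\frac58$, as required.
\end{example}

It remains to count symbols, that is, occurrences of variables and connectives. Each nonzero coefficient of $N$ gives one multiplier, of size linear in its number of digits, so these multipliers and their side conditions have $O(\ell)$ symbols in total. The other $n+1+\nu$ multipliers are by $S$ or $1/S$, and each takes $O(\ell)$ symbols because $S$ has $\ell+1$ digits. The rest of \eqref{eq:input} and \eqref{eq:neuron} takes a bounded number of symbols per neuron and per coefficient. Expanding the abbreviations costs a constant factor, since only $\leftrightarrow$ repeats its arguments and it is never nested. The total is $O((n+\nu)\ell)$. As $n+\nu\leq\ell$, each variable can be named with $O(\log\ell)$ bits.

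To produce the twin, count the digits of the coefficients to find $\ell$, and then print \eqref{eq:input}--\eqref{eq:output} in order, together with their side conditions. Each multiplier is read off the binary digits of $a$ and $b-1$. Apart from maintaining counters, the only arithmetic is this subtraction of $1$, so the running time is polynomial in $\lVert N\rVert$. Together with Theorem~\ref{thm:correct}, this proves the theorem of Preto and Finger, with an explicit size bound.

\begin{theorem}\label{thm:main}
	Given a ReLU--TId neural network $N$ with rational coefficients written in binary, a logical twin of $N$ in \L-MODSAT can be computed, layer by layer and neuron by neuron, in time polynomial in $\lVert N\rVert$. If $N$ has $n$ inputs, $\nu$ outputs and $\ell\leq\lVert N\rVert$ digits in its coefficients, then the twin, with $\Phi_N$ written once, has $O((n+\nu)\ell)$ symbols and $O((n+\nu)\ell\log\ell)$ bits.
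\end{theorem}

\section{Final remarks and conclusions}\label{sec:final}

We obtained polynomial-size logical twins by rescaling the values that pass through a network while leaving its weights alone. No maxima are computed, no second network is built, and there is no growth of coefficients to analyze. When the numbers of inputs and outputs are fixed, the number of symbols in the twin is linear in the length of the network.

The proof of Theorem~\ref{thm:correct} uses the layers only through the inclusion $I_j\subseteq\{0,\ldots,j-1\}$. It therefore applies unchanged to acyclic networks with skip connections, provided that the output neurons feed no other neuron.

The choice $S=2^\ell$ keeps the argument short, but it is wasteful, and it makes the values of the variables $H_j$ very small. This does no harm in the exact semantics, though it would matter to a solver working in floating point. Any smaller integer $S\geq2$ satisfying the inequality of Lemma~\ref{lem:bound} gives a twin with $O(\ell+(n+\nu)\log S)$ symbols. We have not implemented the construction, and we make no claim about how it compares in practice with the method of \cite{PF2026}.

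\end{document}
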